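\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Exact Worst-Case Rate of Deterministic Projection and Proximal Methods
on the KKT Polyhedron of a Monotone Linear-Quadratic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider monotone linear-quadratic games with shared affine constraints. Bemporad
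and Tatarenko reach an equilibrium gap of order $1/k^2$ by taking $k$ projections or
proximal steps on the polyhedron of the game's linear Karush--Kuhn--Tucker conditions.
We determine the best possible dimension-free guarantee for deterministic methods
that know the costs and access the constraint matrices only through such steps. After
$k$ projections, the minimax gap is exactly $LR^2\tan^2\frac{\pi}{4k+2}$, where $L$
bounds the symmetric part of the game's Jacobian and $R$ bounds the norm of a
primal-dual solution. We also obtain the exact value for every prescribed sequence of
proximal parameters. The lower bounds come from explicit two-player games with $k+1$
constraints, and a new accelerated method attains them. Finally, we show that the
guarantee improves by at most an absolute constant if one only asks for an approximate
generalized Nash equilibrium of a strongly monotone potential game, even when the
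proximal parameters are chosen adaptively within a given budget.
\end{abstract}

\section{Introduction}

Linear-quadratic generalized Nash equilibrium problems (LQ-GNEPs) describe agents with
quadratic costs whose decisions are coupled by affine constraints. In game-theoretic
model predictive control they must be solved repeatedly and in real time, so it matters
how many optimization subproblems one equilibrium costs. Bemporad and
Tatarenko~\cite{BT26} observed that the variational equilibria of a monotone LQ-GNEP
minimize a convex quadratic function, the complementarity gap, over the polyhedron
formed by the remaining Karush--Kuhn--Tucker (KKT) conditions. This parallels the
classical quadratic program (QP) of a linear complementarity problem~\cite{CPS92}.
From it they derived a Tikhonov scheme with error $\mathcal O(\rho)$ in the
regularization parameter, as well as projected-gradient and proximal-point schemes
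with error $\mathcal O(1/k^2)$ after $k$ strongly convex QPs.

The known lower bounds do not tell whether these rates can be improved, because a
projection onto the KKT polyhedron is a very powerful operation. If all constraints
are equalities, the polyhedron consists of solutions. If the Jacobian is
skew-symmetric, the complementarity gap is linear, and projecting one distant point
makes it arbitrarily small. Hence a single projection disposes of the linear systems
and polyhedral bilinear games that are hard for first-order methods~\cite{Nem92,OX21}.
The recent lower bounds in~\cite{YJSY26} concern a different oracle, which solves QPs
over linearized primal constraints.

The closest results belong to general convex optimization. The exact worst-case rate of
smooth minimization was found in~\cite{KF16,Dro17}, and Jang, Das Gupta, and
Ryu~\cite{JDR23} found those of composite and proximal minimization. Their lower bounds
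choose the objective and the feasible set freely, and the method does not know the
objective. Here the objective is a known quadratic, and the same game generates both
the objective and the feasible set. In fact, we will see that the optimal constants
of~\cite{JDR23} can be beaten in this setting.

The purpose of this paper is to determine exactly how far the guarantees of~\cite{BT26}
can be improved. We consider all deterministic methods that know the costs and access
the constraint matrices only through projections and proximal steps on the KKT
polyhedron, or projections onto the shared feasible set. Our main result,
Theorem~\ref{thm:main}, gives their minimax gap over games of all dimensions, for any
prescribed bounds on the proximal parameters. Section~\ref{sec:method} presents a
method that attains this value, and Section~\ref{sec:lower} constructs games on which
no method of the class does better. Thus the three rates of~\cite{BT26} have the
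optimal order in this class. The projected-gradient bound can be lowered by the
asymptotic factor $64/\pi^2$, and by no more. Section~\ref{sec:potential} shows that
the order remains optimal for the weaker notion of approximate equilibrium based on
unilateral deviations.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the
Euclidean and spectral norms, and $P_\XX$ for the projection onto $\XX$. For a matrix
$M$, $M_{i,:}$ is its $i$-th row. If $M$ is square, $M_s=(M+M^\T)/2$, and
$\|z\|_M^2=z^\T Mz$ when $M\succeq0$. For $S\in\rr^\ell$ and $\xi\in\rr^d$, the
Kronecker product is $S\otimes\xi=(S^{(1)}\xi,\dots,S^{(\ell)}\xi)$.

\section{Problem Formulation and Preliminaries}

Each of $N$ players controls a block $x_i$ of $x\in\rr^n$ and minimizes a quadratic cost
$J_i(x)$ subject to the shared constraints
\[
x\in\XX=\{x:\ Ax\le b,\ Ex=e\}.
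\]
The partial gradients $\nabla_{x_i}J_i$ form the pseudogradient $\phi(x)=Fx+f$.

\begin{assumption}
The game is monotone, that is, $F_s\succeq0$.
\end{assumption}

We measure accuracy by the gap function
\[
\Gap(x)=\sup_{y\in\XX}\phi(x)^\T(x-y)\quad\text{for }x\in\XX,
\]
and set $\Gap(x)=+\infty$ for $x\notin\XX$. Its zeros are the variational generalized
Nash equilibria (v-GNEs). As in~\cite{BT26}, we call $x\in\XX$ an
\emph{$\varepsilon$-appGNE} if no feasible unilateral deviation lowers the deviating
player's cost by more than $\varepsilon$. Since $J_i$ is convex in $x_i$, this holds
whenever $\Gap(x)\le\varepsilon$.

Let $z=(x,\lambda,\nu)$. The QP of~\cite{BT26} minimizes $\Psi$ over the \emph{KKT
polyhedron} $\KK$, where
\begin{align*}
\Psi(z)&=x^\T F_sx+f^\T x+b^\T\lambda+e^\T\nu,\\
\KK&=\{z:\ Fx+f+A^\T\lambda+E^\T\nu=0,\ x\in\XX,\ \lambda\ge0\}.
\end{align*}
Linear programming duality, applied to the supremum that defines the gap, gives
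\begin{equation}\label{eq:gap}
\Gap(x)=\min_{\lambda,\nu}\{\Psi(x,\lambda,\nu):\ (x,\lambda,\nu)\in\KK\},
\end{equation}
with $\min\emptyset=+\infty$. A \emph{primal-dual solution} is a point $z^\star\in\KK$
with $\Psi(z^\star)=0$. For $L,R>0$, let $\GG(L,R)$ be the class of monotone LQ-GNEPs,
of any dimension, that satisfy $\|F_s\|\le L$ and have a primal-dual solution with
$\|z^\star\|\le R$.

\subsection{QP-Based Methods}
For $\gamma\ge0$, a \emph{$\KK$-call with parameter $\gamma$} at an arbitrary point
$\bar z$ returns
\begin{equation}\label{eq:call}
\Pi_\gamma(\bar z)=\arg\min_{z\in\KK}\ \bigl\{2\gamma\Psi(z)+\|z-\bar z\|^2\bigr\}.
\end{equation}
This is the projection onto $\KK$ if $\gamma=0$ and a proximal step if $\gamma>0$. An
\emph{$\XX$-call} at $\bar x$ returns $P_\XX(\bar x)$, and we assign it the parameter
$\gamma=0$.

\begin{definition}\label{def:method}
A \emph{$k$-call method} is a deterministic rule that is given $L$, $R$, the dimensions,
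all the costs, and the vectors $b,e$. It makes $k\ge1$ calls and returns a point
$\hat x\in\rr^n$. The calls and the output may depend in any way on these data and on
earlier answers. The method has no other access to $A$ and $E$.
\end{definition}

No linear span condition is imposed, and all computations with $F$ are free. The
projected-gradient and proximal-point schemes that~\cite{BT26} applies on $\KK$ are of
this form. So are its Tikhonov solution $z(\rho)=\Pi_{1/\rho}(0)$ and the extragradient
method on $\XX$.

\subsection{The Minimax Gap}
Fix $\gamma_1,\dots,\gamma_k\ge0$ and put $\kappa_j=1+2L\gamma_j$. Let
$\alpha\in(0,\pi/2)$ solve
\begin{equation}\label{eq:alpha}
\alpha+2\sum_{j=1}^k\arcsin\bigl(\sqrt{\kappa_j}\,\sin\alpha\bigr)=\frac\pi2 .
\end{equation}
The solution exists and is unique. Indeed, the left-hand side increases continuously
from $0$ and exceeds $\pi$ when the largest argument of $\arcsin$ reaches $1$.

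\begin{theorem}\label{thm:main}
Among all $k$-call methods whose $j$-th call has parameter at most $\gamma_j$ for each
$j\in[k]$,
\[
\min_{\text{\rm methods}}\ \sup_{\GG(L,R)}\ \Gap(\hat x)=LR^2\tan^2\alpha .
\]
In particular, if only projections are allowed, the value is
$LR^2\tan^2\frac{\pi}{4k+2}$.
\end{theorem}

The two inequalities are Propositions~\ref{prop:upper} and~\ref{prop:lower}. Both proofs
use $\tau=\tan^2\alpha$ and the angles
\[
\alpha_j=\arcsin(\sqrt{\kappa_j}\sin\alpha),\qquad
\theta_j=\alpha+2\sum_{i\le j}\alpha_i,\qquad
\psi_j=\theta_{j-1}+\alpha_j=\theta_j-\alpha_j .
\]
Note that $\alpha=\theta_0<\theta_1<\dots<\theta_k=\pi/2$ and
\begin{equation}\label{eq:trig}
\tau\kappa_j=\frac{\sin^2\alpha_j}{\cos^2\alpha},\qquad
1+\tau-\tau\kappa_j=\frac{\cos^2\alpha_j}{\cos^2\alpha}.
\end{equation}

\section{An Optimal Solution Method}\label{sec:method}

Let $B=\diag(F_s,0,0)/L$ and $g=(f,b,e)/(2L)$, so that
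\[
0\preceq B\preceq I,\qquad \frac{\Psi(z)}{2L}=\tfrac12\|z\|_B^2+g^\T z .
\]
Define
\[
t_j=\frac{\cos\theta_j}{\cos\alpha},\qquad w_j=t_{j-1}-t_j,\qquad
M_j=I+(\kappa_j-1)B .
\]
Since $1=t_0>\dots>t_k=0$, the weights $w_j$ are positive and sum to one. Starting from
$y^0=v^0=\hat z^0=\hat s^0=0$, perform for $j=1,\dots,k$
\begin{subequations}\label{eq:method}
\begin{align}
z^j&=\Pi_{\gamma_j}\Bigl(M_jv^{j-1}+(\kappa_j-1)g-\frac{w_j}{2\tau}(By^{j-1}+g)\Bigr),
\label{eq:mz}\\
s^j&=-By^{j-1}-\frac{2\tau}{w_j}M_j(z^j-v^{j-1}),\label{eq:ms}\\
\hat z^j&=\hat z^{j-1}+w_jz^j,\qquad \hat s^j=\hat s^{j-1}+w_js^j,\\
v^j&=\bigl(\tau I+(1-t_j^2)B\bigr)^{-1}(t_jB\hat z^j-\hat s^j),\qquad
y^j=\hat z^j+t_jv^j .\label{eq:mv}
\end{align}
\end{subequations}
The output $\hat x$ is the $x$-component of $\hat z^k$. The number $k$ must be fixed in
advance. Each iteration makes one call, and one eigendecomposition of $F_s$ serves all
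the linear systems in~\eqref{eq:mv}.

Linear solves with the Hessian of a quadratic objective also appear in the accelerated
Douglas--Rachford method of~\cite{PSB14}. The analysis below is a two-variable form of
Nesterov's estimate sequence technique~\cite{Nes04}.

\begin{proposition}\label{prop:upper}
For every game in $\GG(L,R)$, the iterations~\eqref{eq:method} give $\hat z^k\in\KK$ and
$\Gap(\hat x)\le\Psi(\hat z^k)\le LR^2\tau$.
\end{proposition}

\begin{proof}
The point $\hat z^k$ is a convex combination of points of $\KK$, so the first two claims
follow from convexity of $\KK$ and~\eqref{eq:gap}. The gradient of the objective
in~\eqref{eq:call} is $2(M_jz+(\kappa_j-1)g-\bar z)$. For the call~\eqref{eq:mz}, its
value at $z^j$ is $\frac{w_j}{\tau}(g-s^j)$. Optimality of $z^j$ therefore gives
\begin{equation}\label{eq:opt}
g^\T(z^j-z^\star)\le(s^j)^\T(z^j-z^\star).
\end{equation}
For $j=0,\dots,k$, consider the quadratic function
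\begin{align*}
\Phi_j(y,v)={}&\sum_{i\le j}w_i\bigl[y^\T Bz^i+(s^i)^\T(z^i-v)\bigr]\\
&+t_j\,y^\T Bv-\tfrac12\|y\|_B^2-\tfrac12\|v\|_B^2-\tfrac\tau2\|v\|^2 .
\end{align*}
It is concave because $0\le t_j\le1$. Its partial gradients are
$B(\hat z^j+t_jv-y)$ and $t_jBy-(B+\tau I)v-\hat s^j$, and both vanish at $(y^j,v^j)$
by~\eqref{eq:mv}. Thus $\Phi_j^\star=\Phi_j(y^j,v^j)$ is its maximum, and
$\Phi_0^\star=0$.

We claim that $\Phi_j^\star\le\Phi_{j-1}^\star$. By definition,
\[
\Phi_j(y,v)-\Phi_{j-1}(y,v)=w_j(By+s^j)^\T(z^j-v).
\]
Put $\tilde y=y-y^{j-1}$, $\tilde v=v-v^{j-1}$, and $r=2z^j-v^{j-1}-v$. Then
$z^j-v^{j-1}=(r+\tilde v)/2$ and $z^j-v=(r-\tilde v)/2$. By~\eqref{eq:ms}, the
difference above equals
\[
\tfrac{w_j}{2}\,\tilde y^\T B(r-\tilde v)
-\tfrac\tau2\|r\|_{M_j}^2+\tfrac\tau2\|\tilde v\|_{M_j}^2 .
\]
Expanding $\Phi_{j-1}$ about its maximizer and using $M_j\succeq\kappa_jB$, we obtain
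\begin{align*}
\Phi_j(y,v)-\Phi_{j-1}^\star\le{}&-\tfrac12\|\tilde y\|_B^2
-\tfrac{1+\tau-\tau\kappa_j}{2}\|\tilde v\|_B^2-\tfrac{\tau\kappa_j}{2}\|r\|_B^2\\
&+\tfrac{t_{j-1}+t_j}{2}\,\tilde y^\T B\tilde v+\tfrac{w_j}{2}\,\tilde y^\T Br .
\end{align*}
The addition formulas give
\[
\frac{t_{j-1}+t_j}{2}=\frac{\cos\psi_j\cos\alpha_j}{\cos\alpha},\qquad
\frac{w_j}{2}=\frac{\sin\psi_j\sin\alpha_j}{\cos\alpha}.
\]
Together with~\eqref{eq:trig}, they turn the right-hand side into
\[
-\frac12\Bigl\|\frac{\cos\alpha_j}{\cos\alpha}\,\tilde v-\cos\psi_j\,\tilde y\Bigr\|_B^2
-\frac12\Bigl\|\frac{\sin\alpha_j}{\cos\alpha}\,r-\sin\psi_j\,\tilde y\Bigr\|_B^2\le0,
\]
which proves the claim. Finally, $t_k=0$ and~\eqref{eq:opt} imply
\[
0\ge\Phi_k(\hat z^k,z^\star)\ge
\frac{\Psi(\hat z^k)-\Psi(z^\star)}{2L}-\frac\tau2\|z^\star\|^2 .
\]
Since $\Psi(z^\star)=0$ and $\|z^\star\|\le R$, the result follows.
\end{proof}

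\begin{remark}
The bound on $\Psi(\hat z^k)-\Psi(z^\star)$ only uses that $\Psi$ is a convex quadratic
with Hessian at most $2LI$ and that $\KK$ is closed and convex. After a translation,
the method can therefore start from any $z^0$, with $R$ replaced by $\|z^0-z^\star\|$.
\end{remark}

\section{Worst-Case Games}\label{sec:lower}

We build games whose KKT polyhedron has $k+1$ vertices. The last vertex is a solution,
and each call uncovers at most one new vertex. We hide the primal directions by the
resisting-oracle technique of Nemirovsky and Yudin~\cite{NY83,Nem92}. Two further issues
arise here. The polyhedron must be the KKT polyhedron of a game with known costs.
Moreover, the multipliers cannot be hidden by a rotation, because they are constrained
to the nonnegative orthant.

\subsection{Games with a Prescribed KKT Polyhedron}
Let $C\in\rr^{\ell\times\ell}$ be invertible with $C_s\succeq0$, let $c,\eta>0$, and put
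$d=(\ell+1)(k+1)$. There are no equality constraints, and the data shown to the method
are
\begin{equation}\label{eq:public}
F=C\otimes I_d,\qquad f=0,\qquad b=-\frac c\eta\,\mathbf 1\in\rr^{k+1}.
\end{equation}
The hidden data are orthonormal vectors $\xi_1,\dots,\xi_{k+1}\in\rr^d$, an ordering
$i_1,\dots,i_{k+1}$ of the rows of $A$, and vectors $S_j,P_j\in\rr^\ell$, $j\in[k+1]$,
with $P_{k+1}=S_{k+1}$. They define
\begin{equation}\label{eq:V}
V_j=\sum_{i<j}S_i\otimes\xi_i+P_j\otimes\xi_j,\qquad
A_{i_j,:}=-\frac1\eta(FV_j)^\T .
\end{equation}
Thus $\XX=\{x:\ x^\T FV_j\ge c,\ j\in[k+1]\}$. Let $T_0=c$ and
$T_j=T_{j-1}-S_j^\T CS_j$. We require
\begin{equation}\label{eq:shape}
P_j^\T CS_j=T_{j-1}\le S_j^\T CP_j\quad(j\in[k]),\qquad T_{k+1}=0 .
\end{equation}
For $\mu\in\rr^{k+1}$, let $z(\mu)=(x(\mu),\lambda(\mu))$, where
$x(\mu)=\sum_j\mu_jV_j$ and $\lambda(\mu)_{i_j}=\eta\mu_j$.

\begin{lemma}\label{lem:shape}
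If~\eqref{eq:shape} holds, then
\[
\KK=\{z(\mu):\ \mu\ge0,\ \mathbf 1^\T\mu\ge1\},\qquad
\Psi(z(\mu))=\|x(\mu)\|_{F_s}^2-c\,\mathbf 1^\T\mu .
\]
The choice $\mu=(0,\dots,0,1)$ gives a primal-dual solution, with $x^\star=V_{k+1}$ and
$\|z^\star\|^2=\sum_{j=1}^{k+1}\|S_j\|^2+\eta^2$.
\end{lemma}

\begin{proof}
Since $F$ is invertible, $Fx+A^\T\lambda=0$ holds exactly when $(x,\lambda)=z(\mu)$ for
some $\mu$. For $j<l$, orthonormality and~\eqref{eq:shape} give
\[
V_j^\T FV_l=c-T_{j-1}+P_j^\T CS_j=c,\qquad
V_l^\T FV_j=c-T_{j-1}+S_j^\T CP_j\ge c .
\]
Also $V_{k+1}^\T FV_{k+1}=c-T_{k+1}=c$. Expanding
$(V_j-V_{k+1})^\T F(V_j-V_{k+1})\ge0$ then yields $V_j^\T FV_j\ge c$. Hence, for
$\mu\ge0$,
\[
x(\mu)^\T FV_j\ge c\,\mathbf 1^\T\mu\quad\text{for all }j,
\quad\text{with equality for }j=k+1 .
\]
So $x(\mu)\in\XX$ if and only if $\mathbf 1^\T\mu\ge1$. The other claims follow by
substitution.
\end{proof}

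\subsection{Answering the Calls}
We split $x\in\rr^{\ell d}$ into subvectors $x^{(1)},\dots,x^{(\ell)}\in\rr^d$ and write
$\xi\perp x$ if $\xi$ is orthogonal to all of them. In that case
$(S\otimes\xi)^\T x=0$ for every $S\in\rr^\ell$.

\begin{lemma}\label{lem:resist}
Run a $k$-call method on the data~\eqref{eq:public}. Suppose that the vectors $S_j,P_j$
are chosen, possibly after seeing the first $j$ calls, so that~\eqref{eq:shape} holds
and, for each $j\in[k]$,
\begin{subequations}\label{eq:hide}
\begin{align}
P_j^\T(I+2\gamma C_s)(S_j-P_j)&\ge\eta^2
&&\text{if call $j$ is a $\KK$-call with parameter $\gamma$},\label{eq:hideK}\\
(CP_j)^\T C(S_j-P_j)&\ge0
&&\text{if call $j$ is an $\XX$-call}.\label{eq:hideX}
\end{align}
\end{subequations}
Then the vectors $\xi_j$ and the ordering of the rows can be chosen so that, on the
resulting game, the output satisfies $\xi_{k+1}\perp\hat x$.
\end{lemma}

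\begin{proof}
At call $j$, choose a unit vector $\xi_j$ orthogonal to $\xi_1,\dots,\xi_{j-1}$ such that
$\xi_j\perp\bar x$ for the primal part $\bar x$ of each of the first $j$ query points.
If the call is a $\KK$-call at $(\bar x,\bar\lambda)$, let $i_j$ maximize
$\bar\lambda_i$ among the unused row indices. Otherwise let $i_j$ be any unused index.
After the last call, choose $\xi_{k+1}$ in the same way, with the extra condition
$\xi_{k+1}\perp\hat x$, and let $i_{k+1}$ be the remaining index. Each $\xi_j$ is subject
to at most $k+\ell(k+1)<d$ linear conditions, so these choices are possible.

It remains to answer call $j$ using only the choices made so far, and to check that the
answer is correct for the final game. For $l>j$, the vector $V_l-V_j$ equals
$(S_j-P_j)\otimes\xi_j$ plus terms involving only $\xi_{j+1},\dots,\xi_l$. Hence both
$V_l-V_j$ and $F(V_l-V_j)$ are orthogonal to the current $\bar x$.

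Consider a $\KK$-call. By Lemma~\ref{lem:shape}, it minimizes the strictly convex
function
\[
Q(\mu)=2\gamma\bigl(\|x(\mu)\|_{F_s}^2-c\,\mathbf 1^\T\mu\bigr)
+\|x(\mu)-\bar x\|^2+\|\lambda(\mu)-\bar\lambda\|^2
\]
over $\mu\ge0$, $\mathbf 1^\T\mu\ge1$. Let $\mu$ be the minimizer on the face where
$\mu_l=0$ for all $l>j$. We answer $z(\mu)$, which does not depend on later choices. For
$l>j$,
\[
\tfrac12\bigl(\partial_lQ(\mu)-\partial_jQ(\mu)\bigr)
=\mu_j\bigl[P_j^\T(I+2\gamma C_s)(S_j-P_j)-\eta^2\bigr]
+\eta(\bar\lambda_{i_j}-\bar\lambda_{i_l})\ge0,
\]
by~\eqref{eq:hideK} and the choice of $i_j$. Given any feasible $\mu'$, move all its
weight on the indices $l>j$ to the index $j$. This gives a feasible point $\mu''$ of the
face, and
\[
\nabla Q(\mu)^\T(\mu'-\mu)\ge\nabla Q(\mu)^\T(\mu''-\mu)\ge0 .
\]
Therefore $z(\mu)=\Pi_\gamma(\bar z)$.

Consider now an $\XX$-call. We answer with the projection $x$ of $\bar x$ onto the set
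defined by the constraints of $V_1,\dots,V_j$. This set contains
$\sum_{i\le j}S_i\otimes\xi_i$ by~\eqref{eq:shape}, so it is nonempty. The optimality
conditions give $x=\bar x+\sum_{i\le j}\mu_iFV_i$ with $\mu_i\ge0$. For $l>j$,
\eqref{eq:hideX} implies
\[
x^\T FV_l-x^\T FV_j=\mu_j(CP_j)^\T C(S_j-P_j)\ge0 .
\]
Thus $x$ also satisfies the remaining constraints, and $x=P_\XX(\bar x)$.
\end{proof}

\subsection{The Matching Lower Bound}
We now choose $S_j$ and $P_j$. For $j\in[k]$, define
\[
\beta_j=\sqrt{\cot\theta_{j-1}-\cot\theta_j},\quad
u_j=\frac{\cos\alpha}{\beta_j\sin\theta_{j-1}},\quad
u_j'=\frac{\cos\alpha}{\beta_j\sin\theta_j},\quad
p_j=u_j-u_j' .
\]
All these numbers are positive.

\begin{lemma}\label{lem:trig}
For every $j\in[k]$,
\begin{subequations}
\begin{gather}
\sum_{i<j}\beta_ip_i+\beta_ju_j=\sum_{i=1}^k\beta_i^2=\cot\alpha,\label{eq:id1}\\
\Delta_j:=p_ju_j-\sum_{i=j}^kp_i^2\ge0,\label{eq:id2}\\
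\beta_j^2-p_j^2=\tau\,(p_j^2+4\kappa_ju_ju_j').\label{eq:id3}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:trig}.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\varepsilon<LR^2\tau$. For every $k$-call method whose $j$-th call has parameter at
most $\gamma_j$, there is a two-player game in $\GG(L,R)$ on which
$\Gap(\hat x)>\varepsilon$. The game has $12(k+1)$ variables, $k+1$ inequality
constraints, and an invertible matrix $F$.
\end{proposition}

\begin{proof}
Take $\ell=3$, a small $\eta>0$, and a large $\sigma\ge1$, and let
\[
C=L\begin{bmatrix}1&0&0\\0&0&-\sigma\\0&\sigma&0\end{bmatrix},\qquad
c=L\sum_{j=1}^kp_j^2 .
\]
Then $F$ is invertible and $\|F_s\|=L$. It is the Jacobian of the game in which player~1
controls $(x^{(1)},x^{(2)})$, player~2 controls $x^{(3)}$, and
\[
J_1=\tfrac L2\|x^{(1)}\|^2-L\sigma\,(x^{(2)})^\T x^{(3)},\qquad
J_2=L\sigma\,(x^{(2)})^\T x^{(3)} .
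\]
Set $S_{k+1}=(0,\eta,0)$ and, for $j\in[k]$,
\begin{gather*}
h_j=\sqrt{4\kappa_ju_ju_j'+8\eta^2},\qquad \delta_j=-\frac{\Delta_j}{\sigma h_j},\\
S_j=(p_j,h_j,0),\qquad P_j=(u_j,h_j/2,\delta_j).
\end{gather*}
We take $\sigma$ so large that $|\delta_j|\le\eta$ for all $j$.

We first check the hypotheses of Lemma~\ref{lem:resist}. We have
$T_{j-1}=L\sum_{i=j}^kp_i^2$ and $T_k=T_{k+1}=0$. Moreover,
\[
P_j^\T CS_j=L(p_ju_j-\Delta_j)=T_{j-1},\qquad
S_j^\T CP_j=L(p_ju_j+\Delta_j)\ge T_{j-1}
\]
by~\eqref{eq:id2}, so~\eqref{eq:shape} holds. For $\gamma\le\gamma_j$, the left-hand
side of~\eqref{eq:hideK} is
\[
-(1+2L\gamma)u_ju_j'+h_j^2/4-\delta_j^2\ge2\eta^2-\delta_j^2\ge\eta^2 .
\]
The left-hand side of~\eqref{eq:hideX} is
$L^2[-u_ju_j'+\sigma^2(h_j^2/4-\delta_j^2)]$. It is nonnegative because $\sigma\ge1$ and
$h_j^2/4-\delta_j^2\ge u_ju_j'$. The lemma therefore gives a game with
$\xi_{k+1}\perp\hat x$.

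Next, we bound the gap, which we may assume to be finite. By~\eqref{eq:gap} and
Lemma~\ref{lem:shape}, $\hat x=x(\mu)$ for some $\mu\ge0$ with
$a:=\mathbf 1^\T\mu\ge1$, and
\[
\Gap(\hat x)=L\|\hat x^{(1)}\|^2-ca .
\]
Since $0=\xi_{k+1}^\T\hat x^{(2)}=\eta\mu_{k+1}$, we have $\mu_{k+1}=0$. Let
$\zeta=\sum_{i\le k}\beta_i\xi_i$. By~\eqref{eq:id1}, $\|\zeta\|^2=\cot\alpha$ and
$\zeta^\T V_j^{(1)}=\cot\alpha$ for all $j\in[k]$. Hence
$\zeta^\T\hat x^{(1)}=a\cot\alpha$, and the Cauchy--Schwarz inequality gives
$\|\hat x^{(1)}\|^2\ge a^2\cot\alpha$. Summing~\eqref{eq:id3} over $j$ shows that
\[
L\cot\alpha-c=L\tau R_0^2,\qquad\text{where }
R_0^2=\sum_{j=1}^k(p_j^2+4\kappa_ju_ju_j')>0 .
\]
Consequently, $\Gap(\hat x)\ge a(aL\cot\alpha-c)\ge L\tau R_0^2$. On the other hand,
Lemma~\ref{lem:shape} gives $\|z^\star\|^2=R_0^2+(8k+2)\eta^2$.

Finally, we normalize. Multiplying all $S_j$, $P_j$, and $\eta$ by $\varrho>0$, and $c$
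by $\varrho^2$, preserves~\eqref{eq:shape} and~\eqref{eq:hide}. It multiplies both
$\|z^\star\|^2$ and the bound on the gap by $\varrho^2$. As $\|z^\star\|$ does not depend
on the calls, we can fix $\varrho$ before the run so that $\|z^\star\|=R$. Then
\[
\Gap(\hat x)\ge LR^2\tau\,\frac{R_0^2}{R_0^2+(8k+2)\eta^2},
\]
which exceeds $\varepsilon$ when $\eta$ is small enough.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The projected-gradient scheme of~\cite{BT26} starts from a point of $\KK$. One call
produces such a point, namely $\Pi_0(0)$, and it lies within distance $R$ of $z^\star$.
Hence a method that is given a feasible start within distance $R$ of a solution, and
then makes $k$ projections, cannot guarantee less than $LR^2\tan^2\frac{\pi}{4k+6}$.
\end{remark}

\subsection{Comparison of Convergence Rates}
To compare Theorem~\ref{thm:main} with earlier guarantees, we record two consequences
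of~\eqref{eq:alpha}.

\begin{corollary}\label{cor:rates}
Let $\Gamma=\sum_{j=1}^k\sqrt{1/L+2\gamma_j}$. The minimax gap is at most
$\pi^2R^2/(16\Gamma^2)$. If $\gamma_j=\gamma>0$ for all $j$, its supremum over $L>0$ is
\[
\frac{R^2}{2\gamma}\sin^2\frac{\pi}{4k}.
\]
\end{corollary}

\begin{proof}
Since $\alpha_j\ge\sin\alpha_j$, equation~\eqref{eq:alpha} gives
$\frac\pi2-\alpha\ge2\Gamma\sqrt L\sin\alpha$. Combining this with
$\cos\alpha\ge\frac2\pi(\frac\pi2-\alpha)$ yields
$\tan\alpha\le\pi/(4\Gamma\sqrt L)$, which is the first claim. For constant $\gamma$, we
have $\alpha_1=(\frac\pi2-\alpha)/(2k)$ and
\[
L\tan^2\alpha=\frac{L\sin^2\alpha_1}{2L\gamma+\cos^2\alpha_1}
<\frac1{2\gamma}\sin^2\frac\pi{4k}.
\]
As $L\to\infty$ we have $\alpha\to0$, so the left-hand side tends to the right-hand side.
\end{proof}

For projections, the accelerated scheme of~\cite{BT26} guarantees $4LR^2/(k+1)^2$. The
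optimal method for general composite problems~\cite{JDR23} gives asymptotically
$2LR^2/k^2$, because $\nabla\Psi$ is $2L$-Lipschitz. The minimax value is asymptotically
$\frac{\pi^2}{16}LR^2/k^2\approx0.617\,LR^2/k^2$.

For proximal steps with constant $\gamma$, the optimal guarantee for general convex
functions is asymptotically $R^2/(\gamma k^2)$~\cite{Gul92,JDR23}. For LQ-GNEPs,
Corollary~\ref{cor:rates} lowers the constant from $1$ to $\pi^2/32\approx0.308$. Neither
improvement contradicts the lower bounds of~\cite{JDR23}, since~\eqref{eq:method} uses
the known Hessian of $\Psi$.

For Tikhonov regularization, the bound in~\cite{BT26} is $\rho R^2/2$. The usual proximal
inequality sharpens it to
\[
\Psi(z(\rho))\le\rho\,z(\rho)^\T(z^\star-z(\rho))\le\rho R^2/4 .
\]
Corollary~\ref{cor:rates} with $k=1$ and $\gamma=1/\rho$ shows that $1/4$ is the best
constant valid for all $L$. This remains so if the center of the regularization is moved
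and the solution is postprocessed as in Definition~\ref{def:method}.

\section{Strongly Monotone Potential Games}\label{sec:potential}

Proposition~\ref{prop:lower} concerns the gap function, fixes the bounds $\gamma_j$ in
advance, and uses games with a large skew-symmetric part. We now show that the order of
the lower bound depends on none of these features.

\begin{theorem}\label{thm:nash}
Let $N\ge1$. Consider a $k$-call method that chooses its parameters adaptively, subject
to $\sum_{j=1}^k\sqrt{1/L+2\gamma_j}\le\Gamma$ for every sequence of answers. There is an
$N$-player game in $\GG(L,R)$ with $F=F^\T\succ0$ on which the output is not an
$\varepsilon$-appGNE for any
\[
\varepsilon<\frac{R^2}{36\,\Gamma^2}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $N=1$. Indeed, we may add scalar players with costs $Lx_i^2/2$ who
do not appear in the constraints. Their coordinates are set to zero by $\KK$-calls and
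left unchanged by $\XX$-calls, so they carry no information.

Note that $L\Gamma^2\ge1$. In~\eqref{eq:public}, take $\ell=2$,
$J_1(x)=\frac12\|x\|_F^2$, and
\[
C=\diag\Bigl(L,\frac1{10\Gamma^2}\Bigr),\qquad c=\frac{R^2}{6\Gamma^2},\qquad
\eta^2=\frac{R^2}{288\,\Gamma\sqrt L}.
\]
When call $j$ is made with parameter $\gamma_j$, put
\[
\omega_j=\frac{\sqrt{1/L+2\gamma_j}}{3\Gamma},\qquad
h_j=\frac{\sqrt{2\omega_jT_{j-1}}}{1+\omega_j},\qquad
S_j=h_jC^{-1/2}\mathbf 1,
\]
and
\[
P_j=\frac{h_j}2\,C^{-1/2}\cdot
\begin{cases}
(1+\omega_j^{-1},\ 1+\omega_j)^\T&\text{for a $\KK$-call},\\
(1+\omega_j,\ 1+\omega_j^{-1})^\T&\text{for an $\XX$-call}.
\end{cases}
\]
At the end, set $S_{k+1}=\sqrt{T_k/2}\,C^{-1/2}\mathbf 1$. Then $T_{k+1}=0$ and
\[
P_j^\T CS_j=S_j^\T CP_j=h_j^2\,\frac{(1+\omega_j)^2}{2\omega_j}=T_{j-1},
\]
so~\eqref{eq:shape} holds. Furthermore,
\[
T_j=T_{j-1}-2h_j^2=T_{j-1}\Bigl(\frac{1-\omega_j}{1+\omega_j}\Bigr)^2,\qquad j\in[k].
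\]
For $a,a'\ge0$, we have
$\frac{1-a}{1+a}\cdot\frac{1-a'}{1+a'}\ge\frac{1-a-a'}{1+a+a'}$. Since
$\sum_j\omega_j\le1/3$, it follows that $c/4\le T_j<c$ for all $j\in[k]$.

For a $\KK$-call, the left-hand side of~\eqref{eq:hideK} equals
\[
\frac{h_j^2(1-\omega_j^2)}4\,(10\Gamma^2+2\gamma_j-9\Gamma^2)
\ge\frac{\omega_jT_{j-1}\Gamma^2}{2}\cdot\frac{1-\omega_j}{1+\omega_j}
\ge\frac{\omega_jR^2}{96}\ge\eta^2 .
\]
For an $\XX$-call we have $\omega_j^{-2}=9L\Gamma^2$, and the left-hand side
of~\eqref{eq:hideX} equals $\frac14h_j^2(1-\omega_j^2)(L-\frac9{10}L)\ge0$. Thus
Lemma~\ref{lem:resist} gives a game with $\xi_{k+1}\perp\hat x$. It belongs to
$\GG(L,R)$, because $\|F\|=L$ and
\[
\|z^\star\|^2=\frac c2\Bigl(\frac1L+10\Gamma^2\Bigr)+\eta^2
\le\frac{11}{12}R^2+\frac{R^2}{288}<R^2 .
\]

If $\hat x\notin\XX$, there is nothing to prove. Otherwise, let
$x'=x^\star-S_{k+1}\otimes\xi_{k+1}$, so that $\|x'\|_F^2=c-T_k\le3c/4$. The constraint
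of $V_{k+1}=x^\star$ gives
\[
c\le\hat x^\T Fx^\star=\hat x^\T Fx'\le\|\hat x\|_F\sqrt{3c/4}.
\]
Hence $J_1(\hat x)\ge2c/3$, whereas $J_1(x^\star)=c/2$. By deviating to $x^\star$, the
player gains at least $c/6=R^2/(36\Gamma^2)$.
\end{proof}

Together with Corollary~\ref{cor:rates}, this places the best $\varepsilon$-appGNE
guarantee of $k$-call methods with budget $\Gamma\ge k/\sqrt L$ between
$R^2/(36\Gamma^2)$ and $\pi^2R^2/(16\Gamma^2)$. For $k$ projections, the lower bound
reads $LR^2/(36k^2)$.

\section{Conclusions}
We determined the exact dimension-free minimax gap of deterministic methods that access
the constraints of a monotone LQ-GNEP through projections and proximal steps with
prescribed parameters, and we gave a method that attains it. Within this class, the
rates of~\cite{BT26} can be improved only by constant factors, even for
$\varepsilon$-appGNEs of strongly monotone potential games.

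The size of our examples grows linearly with $k$, and in Section~\ref{sec:potential} the
modulus of strong monotonicity decreases with the budget. The lower bounds do not cover
methods that read the constraint matrices, such as active-set solvers~\cite{BT26b} or
the construction of the reduced dual QP in~\cite{BT26}. The minimax value for randomized
methods and the exact constant for $\varepsilon$-appGNEs remain open.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:trig}}\label{app:trig}
Since $\cot\theta_k=0$, the definition of $\beta_i$ gives
\begin{equation}\label{eq:tail}
\sum_{i=j+1}^k\beta_i^2=\cot\theta_j,\qquad j=0,\dots,k .
\end{equation}
Moreover, $\beta_ip_i=\cos\alpha\,(1/\sin\theta_{i-1}-1/\sin\theta_i)$ and
$\beta_ju_j=\cos\alpha/\sin\theta_{j-1}$. The left-hand side of~\eqref{eq:id1} therefore
telescopes to $\cos\alpha/\sin\theta_0=\cot\alpha$, which proves~\eqref{eq:id1}.

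From $\theta_j=\psi_j+\alpha_j$ and $\theta_{j-1}=\psi_j-\alpha_j$, we obtain
\begin{gather*}
\beta_j^2=\frac{\sin2\alpha_j}{\sin\theta_{j-1}\sin\theta_j}
=\frac{\sin2\alpha_j}{\cos^2\alpha_j-\cos^2\psi_j},\\
p_j=\beta_j\cos\alpha\,\frac{\cos\psi_j}{\cos\alpha_j},\qquad
u_ju_j'=\frac{\cos^2\alpha}{\sin2\alpha_j}.
\end{gather*}
As $0<\alpha_i<\psi_i<\theta_i\le\pi/2$, we have $0<p_i\le\beta_i\cos\alpha$.
Using~\eqref{eq:tail},
\[
p_ju_j-p_j^2=p_ju_j'=\frac{\cos^2\alpha\,\cos\psi_j}{\cos\alpha_j\sin\theta_j}
\ge\cos^2\alpha\,\cot\theta_j\ge\sum_{i=j+1}^kp_i^2,
\]
which is~\eqref{eq:id2}. Finally, $1+\tau=1/\cos^2\alpha$ and~\eqref{eq:trig} give
\[
\beta_j^2-(1+\tau)p_j^2
=\beta_j^2\,\frac{\cos^2\alpha_j-\cos^2\psi_j}{\cos^2\alpha_j}
=2\tan\alpha_j=4\tau\kappa_ju_ju_j',
\]
which is~\eqref{eq:id3}.\qed

\end{document}
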